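# The Minimax Complexity of Zeroth-Order Optimization under a Hessian Trace-Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-point Gaussian method was recently shown to converge at dimension-free rates when the Hessian has trace norm at most $H$ at every point. We determine how far these rates can be improved. Let $L\le H$ bound the operator norm of the Hessian, let $\Delta$ bound the initial gap, and let each function value carry independent Gaussian noise of variance $\sigma^2\ge0$. Under the Polyak–Łojasiewicz (PL) condition with constant $\mu$, the best randomized algorithm reaches gap $\epsilon$ with
$$\Theta\Big(\frac H\mu\log\frac\Delta\epsilon+\frac{H^2L\sigma^2}{\mu^3\epsilon^2}\Big)$$
queries. Without the PL condition, it reaches squared gradient norm $\epsilon$ with $\Theta(H\Delta/\epsilon+H^2L\sigma^2\Delta/\epsilon^3)$ queries. The constants are absolute. The statements hold in every dimension $d\ge\max\{26,H/L\}$, provided that $L/\mu$ and $\Delta/\epsilon$ in the first case, and $L\Delta/\epsilon$ in the second, exceed an absolute constant. In this range the known noise terms can be reduced by the effective rank $H/L$, and under PL also by a logarithm, but no further. The hard functions have a fixed curvature envelope, so rotation of the curvature changes the minimax complexity by at most a constant factor.

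## 1 Introduction

Zeroth-order methods see only function values, and their classical guarantees deteriorate with the dimension $d$ (Nesterov & Spokoiny, 2017). Anonymous (2026) removed this dependence for the two-point Gaussian method, ZO-Gauss, under a pointwise bound $H$ on the trace norm of the Hessian. Their query bounds for stationary points and for PL functions are
$$O\Big(\frac{H\Delta}{\epsilon}\Big(1+\frac{H^2\sigma^2}{\epsilon^2}\Big)\Big)\quad\text{and}\quad O\Big(\frac H\mu\Big(1+\frac{H^2\sigma^2}{\mu^2\epsilon^2}\Big)\log\frac\Delta\epsilon\Big).\tag{1}$$

Those bounds come without a converse. The gap is widest for noisy PL problems, where (1) is cubic in $H/\mu$. This ratio is the product of the effective rank $r=H/L$ and the condition number $\kappa=L/\mu$. The classical lower bound of Shamir (2013), applied on $r$ coordinates, gives $r^2\sigma^2/\epsilon^2$. It leaves a factor $r\kappa^3\log(\Delta/\epsilon)$ unexplained.

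The trace-norm condition is an obstacle to closing this gap. Standard non-convex lower bounds use a chain with one coordinate per link (Carmon et al., 2020), and the trace norm grows with the length of the chain. We need arbitrarily many links on about $r$ coordinates. Each link must cost as much as a noisy $r$-dimensional estimation problem. Moreover, the large drops in value far along the chain, which stand out clearly from the noise, must be too well hidden to offer a shortcut.

We construct such a function and match it with a sharper analysis of ZO-Gauss. Our contributions, for $d\ge\max\{26,H/L\}$ and sufficiently large ratios as in the abstract, are the following.

- We determine the minimax complexity under the PL condition, for exact values and for Gaussian noise, up to absolute constants. For ordinary $L$-smooth functions it is $\Theta(d\kappa\log(\Delta/\epsilon)+d^2\kappa^3\sigma^2/\epsilon^2)$.
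- We do the same for stationary points. In both problems the noise term scales as $H^2L$, and ZO-Gauss with suitable parameters is optimal among all randomized algorithms.
- We obtain all the lower bounds from one family, the Nested Valley. It has a fixed curvature envelope of trace at most $H$.

## 2 Related Work

**Curvature conditions.** The supremum of the trace norm is the effective dimension $\mathrm{ED}_1$ of Yue et al. (2023b). Malladi et al. (2023) and Zhang et al. (2024) assume that one matrix dominates the Hessian locally or globally. Anonymous (2026) dispenses with this envelope. Our upper bounds refine that analysis and use one of its lemmas.

**Exact values.** Peng et al. (2026) prove the lower bound $\Omega(H\Delta/\epsilon)$ for stationary points when $d\gtrsim H\Delta/\epsilon$. Xia & Yuan (2026) prove $\Omega(dL\Delta/\epsilon)$ for $L$-smooth functions when $d\gtrsim(L\Delta/\epsilon)\log(L\Delta/\epsilon)$. The noiseless term of Theorem 4.1 is thus known in these ranges. Under the PL condition, Yue et al. (2023a) prove an $\Omega(\kappa\log(1/\epsilon))$ bound for first-order methods in high dimension.

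**Noisy values.** Jamieson et al. (2012), Shamir (2013) and Loginov et al. (2026) prove lower bounds on convex families. Akhavan et al. (2024) give upper bounds for non-convex and PL objectives, including the order $d^2/\epsilon^3$ for stationary points of smooth functions. We know of no published lower bound with the joint dependence $d^2/\epsilon^3$ or $d^2\kappa^3/\epsilon^2$, or with their trace-norm counterparts.

**Hidden paths in low dimension.** Hiding a descent path is an idea of Vavasis (1993), developed by Bubeck & Mikulincer (2020). The closest construction we know is in the preprint arXiv:2612.42959, which uses hidden rooms to prove lower bounds in fixed dimension for exact values and gradients. We do not claim that device as new. Our version tracks the dependence on the dimension, handles noise, and satisfies a global PL inequality. Its clock coordinate follows the Twisted Valley of Anonymous (2026). We bound mutual information through a log-Sobolev inequality, as in Aras et al. (2019).

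## 3 Preliminaries

**Notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and trace norms, $B(x,\rho)$ for an open Euclidean ball, and $f^*=\inf f$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$.

### 3.1 Problem Setting and Algorithm

A query at $x\in\mathbb R^d$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The case $\sigma=0$ gives exact real values. An algorithm knows all class parameters, may randomize, and chooses its queries adaptively anywhere in $\mathbb R^d$. Its output $\hat x$ need not have been queried.

ZO-Gauss starts at $x_0=0$. At step $k$ it draws $u_k\sim\mathcal N(0,I_d)$, obtains answers $Y_k^\pm$ at $x_k\pm\nu u_k$, and sets
$$x_{k+1}=x_k-h\,\frac{Y_k^+-Y_k^-}{2\nu}\,u_k.$$

### 3.2 Assumptions

**Assumption 3.1.** The function $f$ is $C^2$, $f(0)-f^*\le\Delta$, and $\|\nabla^2f(x)\|_*\le H$ and $\|\nabla^2f(x)\|_{\rm op}\le L$ for all $x$.

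We always take $L\le H\le dL$, which loses no generality. The choice $L=H$ gives the class of Anonymous (2026). The choice $H=dL$ gives all $L$-smooth $C^2$ functions with initial gap at most $\Delta$.

**Assumption 3.2 (PL).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

Let $N_{\rm stat}$ be the least query budget with which some algorithm achieves $\|\nabla f(\hat x)\|^2\le\epsilon$ with probability at least $1/2$, for every $f$ satisfying Assumption 3.1. Define $N_{\rm PL}$ likewise for the goal $f(\hat x)-f^*\le\epsilon$ under both assumptions.

## 4 Complexity Analysis

Throughout this section, $C_0$ is a sufficiently large absolute constant. The proofs are in Appendix A.

**Theorem 4.1 (Stationary points).** *Let $d\ge26$, $L\le H\le dL$, $\sigma\ge0$ and $L\Delta/\epsilon\ge C_0$. Then*
$$N_{\rm stat}\asymp\frac{H\Delta}\epsilon+\frac{H^2L\sigma^2\Delta}{\epsilon^3}.$$
*ZO-Gauss attains this bound when it returns a uniformly random iterate.*

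**Theorem 4.2 (PL functions).** *Let $d\ge26$, $L\le H\le dL$, $\sigma\ge0$, $L/\mu\ge C_0$ and $\Delta/\epsilon\ge C_0$. Then*
$$N_{\rm PL}\asymp\frac H\mu\log\frac\Delta\epsilon+\frac{H^2L\sigma^2}{\mu^3\epsilon^2}.$$
*ZO-Gauss attains this bound with piecewise constant $h$ and $\nu$.*

Setting $H=dL$ gives the following.

**Corollary 4.3 (Smooth functions).** *Under the respective hypotheses, the complexities for $L$-smooth $C^2$ functions on $\mathbb R^d$, $d\ge26$, are*
$$N_{\rm stat}\asymp\frac{dL\Delta}\epsilon+\frac{d^2L^3\sigma^2\Delta}{\epsilon^3},\qquad N_{\rm PL}\asymp d\kappa\log\frac\Delta\epsilon+\frac{d^2\kappa^3\sigma^2}{\epsilon^2}.$$

**Remark 4.4 (Comparison with (1)).** If only $H$ is known, so that $L=H$, the first bound in (1) is optimal in the range of Theorem 4.1. In the range of Theorem 4.2, the second is optimal except for the logarithm on its noise term. Knowing $L$ reduces both noise terms by the factor $H/L$ and leaves both noiseless terms unchanged.

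**Proof outline.** For the upper bounds, Gaussian smoothing changes $f$ by $O(H\nu^2)$ and its Hessian by $O(L)$. By interpolation it changes the gradient by $O(\nu\sqrt{HL})$, which permits a larger radius $\nu$ than the earlier estimate $O(\nu H)$.

For the lower bounds, we build a valley of length $T$ in $\mathbb R^{1+n}$, with $n\asymp H/L$, whose floor makes order $T$ small random turns, called locks. Learning one lock takes order $n$ exact queries or $n^2\sigma^2$ noisy queries. A hierarchy of wide rooms with narrow exits hides the rest of the valley so well that its visibility, summed over all earlier locks, is exponentially small in $n$. An algorithm with too few queries must neglect some lock, and it then cannot find the far end.

## 5 Nested Valley: A Hard Landscape with Bounded Trace Norm

### 5.1 Construction

Fix $n\ge25$. We use a clock $t\in\mathbb R$ and a transverse variable $y\in\mathbb R^n$. Let $\theta(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$ and satisfies
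$$0\le\theta'\le\min\{2,30\sqrt\theta\},\qquad \theta'\ge\theta\ \text{ wherever }\theta\le\tfrac12.\tag{2}$$
Let $\psi''=\theta$, with $\psi=0$ on $(-\infty,0]$. Then $\psi'(z)=z-\frac12$ for $z\ge1$.

**Wells and moves.** A *well* has a height $A$, a center $q$ and a radius $\omega$. Its *profile*
$$\beta(y)=\theta\big(2\|y-q\|/\omega-1\big)$$
vanishes on the *core* $B(q,\omega/2)$ and equals $1$ outside the ball $B(q,\omega)$. At each time there is a stack of wells, and
$$U(t,y)=\sum_iA_i(t)\beta_i(t,y).$$
The innermost well is *active*. The others are *rooms* and keep their centers and radii. For a parameter $\lambda>0$, the active height grows by $A'=3\lambda A+4$ and each room height by $A'=3\lambda A$. There are three moves.

- A *split* of size $a$ takes no time. The active well becomes a room and loses height $a$. A new active well appears with height $a$ and the same center and radius.
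- A *glide* during $[t_0,t_0+\tau]$ moves the active pair $(q,\omega)$ along a segment to a target. The fraction covered at time $t$ is $\theta((t-t_0)/\tau)$.
- A *merge* during $[t_0,t_0+\tau]$ transfers the innermost room's height to the active well. Let $\bar A$ and $\bar A_o$ be the heights that the active well and this room would have under the growth laws alone. Their actual heights are $\bar A+\theta\bar A_o$ and $(1-\theta)\bar A_o$, with $\theta=\theta((t-t_0)/\tau)$. The emptied room is then removed.

**Blocks.** Let $w_*$ be a large absolute constant, $w_{-1}\in[w_*,w_*^{5/4}]$, and $w_\ell=w_{\ell-1}^{5/4}$. A *secret* is a fresh independent uniform point $\xi$ of the unit ball of $\mathbb R^n$. A block of level $\ell$ acts on an active well of radius $w_\ell$ and center $q$. Each of its own glides and merges lasts $w_\ell$.

A block of level $0$, or *lock*, draws a secret $\xi$ and glides to $(q+w_0\xi/4,\,w_{-1})$. A block of level $\ell\ge1$ does the following.

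1. Split with size $w_\ell$, creating the block's room, and glide to $(q,w_{\ell-1})$.
2. Repeat $M_\ell$ times:
   - (a) run a block of level $\ell-1$;
   - (b) draw a secret $\xi$ and glide to $(q+w_\ell\xi/4,\,w_{\ell-2})$;
   - (c) glide to radius $w_{\ell-1}$, keeping the center.
3. Merge.

Every block of level $\ell\ge0$ thus ends at $(q+w_\ell\xi/4,\,w_{\ell-1})$, where $\xi$ is its last secret. The durations are $T_0=w_0$ and
$$T_\ell=M_\ell(T_{\ell-1}+2w_\ell)+2w_\ell.$$
We take $M_\ell$ maximal subject to $T_\ell\le w_{\ell-2}^{1.98}$.

At $t=0$, start a block of level $K\ge1$ on a single well with $A=\omega=w_K$ and $q=0$. The room of this top block has height zero. Put $T=T_K$ and $\bar w=w_{K-1}$. By Lemma B.1, a choice of $K$ and $w_{-1}$ places $T$ in any prescribed interval $[\bar T/2,\bar T]$ with $\bar T\ge w_*^2$. We require
$$1\le\lambda T\le\tfrac1{300}\log T.\tag{3}$$
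All times, heights and radii are deterministic. Only the centers depend on the secrets.

**The two ends.** For $t\notin[0,T]$ there is one well. It keeps its center and radius, and its height obeys
$$A'=\theta(t+1)\big[1-\theta\big((t-T)/\bar w-10\big)\big](3\lambda A+4).$$
For $t\ge T$ we also add $\theta\big(\frac{t-T}{8\bar w}\big)\chi(\|y-q\|)$ to $U$. Here $\chi$ is a fixed $C^2$ function with $0\le\chi'\le\frac12$ and $|\chi''|\le1$, such that $\chi(\rho)=\rho^2/2$ on $[0,\frac14]$, $\chi'\ge\frac14$ on $[\frac14,\bar w]$, and $\chi'=0$ beyond $2\bar w$. In particular, $\chi\le\bar w$.

**The objective.** To obtain a geometric decrease of the gap, we shrink space as the clock advances. Let
$$\zeta(t)=\lambda\,\theta(\lambda t)\,\theta(\lambda(T-t)),\qquad s(t)=e^{-\int_0^t\zeta},\qquad p(t)=1+\psi'(-t)-\psi'(t-T-8\bar w).$$
The map $(t,y)\mapsto x=(x_1,x')=(\int_0^ts,\ s(t)y)$ is a diffeomorphism of $\mathbb R^{1+n}$. With $\varphi(t)=-\int_0^ts^2p$ and $W(x')=\psi(\|x'\|-w_K/2)$, define
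$$f_0(x)=\varphi(t)+s(t)^2U(t,y)+W(x'),$$
$$f(x)=\tfrac12\|x\|^2+\big[1-\theta(\|x\|/T^2-1)\big]\big(f_0(x)-\tfrac12\|x\|^2\big).\tag{4}$$
The *target* $Z$ is the set of points with $t\ge T/2$ and $U(t,y)<\sup U(t,\cdot)$.

**Proposition 5.1.** *There are absolute constants $c_1,C_1>0$ such that, under (3) and for all values of the secrets, the function (4) has the following properties.*

*(i) It is $C^2$, $\|\nabla^2f\|_{\rm op}\le C_1$, $f(0)=0$, $f^*\ge-C_1/\lambda$, and it is PL with constant $2c_1\lambda$.*

*(ii) Outside $Z$, $\|\nabla f\|\ge c_1e^{-\lambda T}$ and $f-f^*\ge\frac12Te^{-2\lambda T}$.*

*(iii) Its only critical point $x^*$ has norm at most $3T$. The ball $B(x^*,1/T)$ lies in $Z$, and there $f=f^*+\frac12\|x-x^*\|^2$. For $\|x\|\ge2T^2$, $f=\frac12\|x\|^2$.*

**Proposition 5.2.** *There is an absolute constant $c_2>0$ such that, under (3), the following hold for every algorithm querying $f$. The probabilities include the choice of secrets.*

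*(i) With at most $c_2nT$ exact queries, the probability that any query or the output lies in $Z$ is at most $1/8$.*

*(ii) With at most $c_2n^2T\sigma^2$ queries at noise level $\sigma>0$, the output lies in $Z$ with probability at most $1/8$.*

### 5.2 Comparison with Envelope Conditions

A global envelope is a matrix $\Sigma\succeq0$ with $-\Sigma\preceq\nabla^2f\preceq\Sigma$ everywhere. The Twisted Valley of Anonymous (2026) shows that a function with bounded trace norm may need an envelope of trace $\Omega(d)$. The pointwise class is therefore much larger than the envelope class, but it is no harder.

**Corollary 5.3.** *Theorems 4.1 and 4.2 remain true if $f$ must also have a global envelope with $\operatorname{Tr}\Sigma\le H$ and $\|\Sigma\|_{\rm op}\le L$, even when $\Sigma$ is given to the algorithm.*

Indeed, the hard functions in Appendix A.2 depend on $n+1\le26H/L$ known coordinates, and their Hessians have operator norm at most $L/26$. Take $\Sigma$ to be $L/26$ times the projection onto those coordinates.

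## 6 Conclusion

For $d\ge26$ and large enough accuracy and conditioning ratios, ZO-Gauss is minimax optimal under a pointwise trace-norm bound, with exact values or independent Gaussian noise. The noise cost is quadratic in the effective rank and, under PL, cubic in the condition number.

Our constants are very large and have not been optimized. The noise terms do not apply to noise shared by the two evaluations, as with a common minibatch. We also leave open the complexity for functions whose Hessians have very small pointwise rank, such as the rank-four Twisted Valley.

## A Proofs of Theorems 4.1 and 4.2

### A.1 Upper bounds

**Lemma A.1** (Anonymous, 2026, Lemma A.6). *Let $\Phi\in C^2(\mathbb R^d)$ satisfy $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\|\nabla^2\Phi\|_*\le H$. Let $u\sim\mathcal N(0,I_d)$, and let $\vartheta\in L^6$ be a real random variable, possibly dependent on $u$. Then $\mathbb E|\Phi(\vartheta u)|\le7H\|\vartheta\|_6^2$.*

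**Lemma A.2.** *Under Assumption 3.1, a ZO-Gauss step from $x$ to $x^+$ with $h\le c/H$ satisfies*
$$\mathbb Ef(x^+)\le f(x)-\frac h2\|\nabla f(x)\|^2+Ch\Big(HL\nu^2+\frac{Hh\sigma^2}{\nu^2}\Big).\tag{5}$$

*Proof.* Let $e(z)=\mathbb Ef(z+\nu u)-f(z)$. The heat equation and $|\operatorname{Tr}\nabla^2f|\le H$ give $|e|\le H\nu^2/2$. Since $\nabla e$ is $2L$-Lipschitz, a gradient step lowers $e$ by at least $\|\nabla e\|^2/(4L)$. Hence $\|\nabla e\|^2\le4HL\nu^2$.

Put $g=\nabla f(x)$ and
$$\delta(u)=\frac{f(x+\nu u)-f(x-\nu u)}{2\nu}-g^\top u.$$
Then $\mathbb E\delta=0$ and $\mathbb E[\delta u]=\mathbb E\nabla\delta=\nabla e(x)$. The Hessian of $\delta$ has operator norm at most $\nu L$ and trace norm at most $\nu H$, so its squared Frobenius norm is at most $HL\nu^2$. The Gaussian Poincaré inequality gives $\mathbb E\|\nabla\delta\|^2\le5HL\nu^2$. As $\|\nabla\delta\|$ is $\nu L$-Lipschitz, Gaussian concentration bounds its $L^6$ norm by $C\nu\sqrt{HL}$. The $L^6$ Gaussian Poincaré inequality then gives $\|\delta\|_6\le C\nu\sqrt{HL}$.

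The observed difference quotient $\tilde D$ equals $g^\top u+\delta$ plus independent centered Gaussian noise. Therefore
$$\mathbb E[\tilde Dg^\top u]\ge\tfrac34\|g\|^2-4HL\nu^2,\qquad\|\tilde D\|_6^2\le C(\|g\|^2+HL\nu^2+\sigma^2/\nu^2).$$
Apply Lemma A.1 to $\Phi(z)=f(x+z)-f(x)-g^\top z$ and $\vartheta=-h\tilde D$. ∎

Given $\eta>0$, choose $\nu^2=c\eta/(HL)$ and then $h=c'\min\{1/H,\eta^2/(H^2L\sigma^2)\}$, with constants small enough that the last term of (5) is at most $h\eta/8$.

For Theorem 4.1, take $\eta=\epsilon$ and sum (5) over $\lceil8\Delta/(h\epsilon)\rceil$ steps. A uniformly random iterate has $\mathbb E\|\nabla f\|^2\le\epsilon/2$, and Markov's inequality applies.

For Theorem 4.2, run epochs $k=1,2,\dots$ with $\epsilon_k=2^{-k}\Delta$ and $\eta=\mu\epsilon_k$. By (5) and PL, the expected gap obeys $E^+\le(1-\mu h)E+\mu h\epsilon_k/8$. Thus $\lceil2/(\mu h)\rceil$ steps take it from at most $2\epsilon_k$ to at most $\epsilon_k$. This costs $O(H/\mu+H^2L\sigma^2/(\mu^3\epsilon_k^2))$ queries. Stop once $\epsilon_k\le\epsilon/2$, sum the costs, and apply Markov's inequality.

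### A.2 Lower bounds

Let $n=\max\{25,\lceil r\rceil-1\}$, where $r=H/L$. Then $n\asymp r$ and $n+1\le\min\{d,26r\}$. Put $L'=L/(26C_1)$. For an amplitude $a>0$, use the objective
$$x\mapsto a\,f\big(\sqrt{L'/a}\;x\big),$$
extended to $\mathbb R^d$ by ignoring the other coordinates. Its Hessian has operator norm at most $L/26$ and trace norm at most $H$. Squared gradients scale by $aL'$ and the PL constant by $L'$. The noise level for $f$ becomes $\sigma/a$. Lower bounds for exact values also hold with noise, so we may prove each term separately.

**Stationary points.** Take $\lambda=1/T$ and $a=C\epsilon/L$ with $C$ large. By Proposition 5.1(ii), every successful output lies in $Z$. Choose $T\asymp\Delta/a$ with $C_1aT\le\Delta$, which is possible when $L\Delta/\epsilon\ge C_0$. Proposition 5.2 gives
$$N_{\rm stat}\ge c_2\max\{nT,\ n^2T\sigma^2/a^2\}\asymp\frac{H\Delta}\epsilon+\frac{H^2L\sigma^2\Delta}{\epsilon^3}.$$

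**PL, noise term.** From now on let $\lambda=\mu/(c_1L')\asymp1/\kappa$. Take $T\in[1/\lambda,2/\lambda]$ and $a=C\epsilon\lambda$. Again success requires an output in $Z$, and the initial gap is $O(\epsilon)\le\Delta$. Hence
$$N_{\rm PL}\ge c_2n^2T\sigma^2/a^2\asymp r^2\kappa^3\sigma^2/\epsilon^2=H^2L\sigma^2/(\mu^3\epsilon^2).$$

**PL, exact term.** Put $\Lambda=\log(\Delta/\epsilon)$ and $a=\lambda\Delta/(2C_1)$. Choose $T\in[\bar T/2,\bar T]$, where
$$\bar T=\frac{\min\{\Lambda,\log(1/\lambda)\}}{300\lambda}.$$
Then (3) holds for large $C_0$. Outside $Z$ the scaled gap is at least $c\Delta e^{-\Lambda/150}>\epsilon$, so $N_{\rm PL}\ge c_2nT$. If $\Lambda\le40\log(1/\lambda)$, this is the required bound $\Omega(n\Lambda/\lambda)$.

Otherwise we nest $k=\lfloor\Lambda/(20\log(1/\lambda))\rfloor$ independent valleys. Let $\alpha=T^{-4}$ and $f^{[0]}=\frac12\|x\|^2$. To define $f^{[i+1]}$, take a fresh copy of $f$ and replace it on $B(x^*,1/T)$ by
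$$f^*+\alpha^2f^{[i]}\big((x-x^*)/\alpha\big).$$
By Proposition 5.1(iii), the two formulas agree near the boundary. By induction, $f^{[i]}$ is $C^2$, has Hessian norm at most $C_1$, and has minimum at least $-2C_1/\lambda$.

Since $f$ is coercive with one critical point, $f-f^*\ge\frac12T^{-2}$ outside $B(x^*,1/T)$. The replacement lowers the minimum by at most $2C_1T^{-7}$. So the gap outside the ball at most doubles, and PL holds there with constant $c_1\lambda$. Inside the ball it holds with the same constant by induction.

Let $B_1\supset\dots\supset B_k$ be the balls of replacement in $f^{[k]}$, numbered from the outside, and let $B_0=\mathbb R^{1+n}$. Outside $B_k$ the gap is at least $\frac12\alpha^{2k-2}T^{-2}\ge T^{-8k}$. Since $T\le\lambda^{-2}$, the scaled gap there is at least $\Delta\lambda^{18k}>\epsilon$. Success therefore requires reaching $B_k$.

Append the output as a last query. Let $\iota_i$ be the index of the first query in $B_i$, and let $Q_0=\lfloor c_2nT\rfloor$. Answers before $\iota_{i-1}$ do not depend on the $i$-th valley, and answers before $\iota_i$ do not depend on deeper valleys. Proposition 5.2(i), applied to the $i$-th valley, shows that the event $\{\iota_i<\infty,\ \iota_i-\iota_{i-1}<Q_0\}$ has probability at most $1/8$. Success within $kQ_0/2$ queries forces at least $k/2$ of these events, which has probability at most $1/4$. Thus $N_{\rm PL}\ge kQ_0/2\asymp(H/\mu)\Lambda$. ∎

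## B Proof of Proposition 5.1

All estimates below hold once $w_*$ is large enough. When discussing level $\ell\ge1$ we write $u=w_{\ell-2}$, so that $w_{\ell-1}=u^{1.25}$ and $w_\ell=u^{1.5625}$. Define the *content* of a block as the total height of the wells inside its room. Let $v=\theta'\bar A_o/\tau$ be the transfer rate during a merge, and $v=0$ otherwise.

**Lemma B.1.**

*(a) For $\ell\ge1$, $M_\ell\ge2$ and $T_\ell\ge\frac12u^{1.98}$. The valley has at least $cT$ locks, and $\lambda w_K\le1$.*

*(b) The content of a level-$\ell$ block is at most $5u^2$ before its merge, and at most $5w_{\ell-1}^2$ during it.*

*(c) Every well has $A\le5\omega^2$. The active well also has $A\ge\omega/2$ and $v\le CA/\omega$.*

*(d) The ball of each well lies in the core of every room outside it. The only exception is the active well and the innermost room during step 1, which are concentric.*

*Proof.* (a) We have $T_{\ell-1}+2w_\ell\le3u^{1.584}$, which gives the first two claims. Let $N_\ell=M_1\cdots M_\ell$ be the number of locks in a block. For $\ell\ge2$,
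$$\frac{T_\ell}{N_\ell}\le\frac{T_{\ell-1}}{N_{\ell-1}}\Big(1+\frac{4w_\ell}{T_{\ell-1}}\Big)\le\frac{T_{\ell-1}}{N_{\ell-1}}(1+8u^{-0.02}).$$
The product of these factors converges, and $T_1\le C$. Finally, $w_K\le(2T)^{0.79}$ and (3) give $\lambda w_K\le1$.

(b) Before the merge, the content solves $S'=3\lambda S+4$ with initial value $w_\ell$. Since $\log z/z$ decreases for $z\ge e$, (3) gives $e^{3\lambda T_\ell}\le T_\ell^{0.01}$. Hence $S\le5T_\ell^{1.01}\le5u^2$. The content plus the room's height is the parent's content, which is at most $5w_{\ell-1}^2$. The top room has height zero.

(c) During a glide of level $\ell\ge1$, the active well has $u\le\omega\le w_\ell\le A\le5u^2$. The same holds during a lock, with $\ell=1$. Part (b) covers rooms and merges, and the two ends follow directly from their growth law. In a merge, $\omega=u^{1.25}$, $\bar A_o\le5\omega^2$ and $\bar A\ge T_\ell$. By (2) and $A\ge2\sqrt{\theta\bar A\bar A_o}$,
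$$\frac{v\omega}A\le\frac{15\omega}{w_\ell}\sqrt{\bar A_o/\bar A}\le Cu^{2.5-0.99-1.5625}\le C.$$

(d) After step 1, all wells inside a block's room stay within distance $w_\ell/4+2w_{\ell-1}<w_\ell/2$ of its center. ∎

**Step 1: smoothness.** The first two derivatives of $\theta$ vanish at $0$ and $1$, and splits preserve the total height and its growth law. Hence $U$ is $C^2$.

In every glide, the radius and the changes of center and radius are at most the duration. So the first and second derivatives of a profile in $(t,y)$ are $O(1/\omega)$ and $O(1/\omega^2)$ in norm, uniformly in $n$. By (d), at most two profiles have nonzero derivatives at any point. By (c) and $\lambda\omega\le1$, every well has $|A'|\le C\omega$. The total height is $O(T^{1.01})$ and each merge has $\bar A_o\le5\tau^2$, which gives $\sum_i|A_i''|\le C$. The $\chi$ term also has bounded Hessian. Therefore
$$\|\nabla^2U\|_{\rm op}+\lambda\|\nabla U\|+\lambda^2U\le C.\tag{6}$$

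Since $\partial_{x_1}=s^{-1}(\partial_t+\zeta y^\top\nabla_y)$ and $\nabla_{x'}=s^{-1}\nabla_y$,
$$\partial_{x_1}f_0=sD,\qquad\nabla_{x'}f_0=s\nabla_yU+\nabla W,$$
where
$$D=-p+\partial_tU-2\zeta U+\zeta y^\top\nabla_yU.$$
Differentiate once more. We have (6), $\zeta\le\lambda$, $|\zeta'|\le C\lambda^2$, $|p'|\le1$, $\zeta p=\zeta$, and $\lambda\|y\|\le1$ on the support of $\nabla_yU$. These give $\|\nabla^2f_0\|_{\rm op}\le C$.

**Step 2: a gradient bound.** Let $G=\|\nabla_yU\|$, and let $\beta$ be the active profile. By (d), all other profiles are at most $\beta$. At each point, the nonzero transverse gradients of the wells, the $\chi$ term and $W$ point in the same direction. For $W$, this is because only a well centered at $0$ can vary outside $B(0,w_K/2)$. In particular, $\|\nabla_{x'}f_0\|=sG+\|\nabla W\|$.

If $\beta\le\frac12$, then (2) gives $G\ge\sum_iA_i\beta_i/\omega_i$. With Lemma B.1, this yields
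$$\lambda\sum_iA_i\beta_i\le G,\qquad(4+v)\beta\le CG.\tag{7}$$
Call $\{t\ge T+8\bar w,\ \beta\le\frac12\}$ the *terminal region*. We claim that outside it
$$\|\nabla f_0\|\ge cs(1+\lambda U).\tag{8}$$

For $0\le t\le T$, let $\beta_o$ be the profile of the innermost room. The motion of the active well and the term $\zeta y^\top\nabla_yU$ each contribute $O(G)$, so
$$D=-1+(3\lambda-2\zeta)U+4\beta+v(\beta-\beta_o)+O(G).$$
If $\beta>\frac12$, then $D\ge1+\lambda U-CG$. If $\beta\le\frac12$, then (7) gives $D\le-1+CG$ and $\lambda U\le G$. Either case implies (8).

For $t<0$, we have $s=1$ and $\lambda U\le1$. If $\beta>\frac12$, then $\|\nabla W\|\ge1$. Otherwise $D\le-1+CG$.

For $T<t<T+8\bar w$ and $\beta\le\frac12$, the $\chi$ term adds at most $\frac14$ to $\partial_tU$. Thus $D\le-\frac34+CG$ and $\lambda U\le G+1$.

For $t>T$ and $\beta>\frac12$, we have $D\ge1+3\lambda A\beta$ until time $T+10\bar w$. Afterwards, $D\ge-p\ge\bar w\ge\lambda U$. This proves (8).

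**Step 3: the PL inequality.** The function $\varphi$ is minimized at $t^*=T+8\bar w+\frac32$, and $p=t^*-t$ for $t\ge t^*-\frac12$. Let $x^*$ correspond to $(t^*,q)$, where $q$ is the final center. Then $f_0^*=\varphi(t^*)$, and $f_0=f_0^*+\frac12\|x-x^*\|^2$ within distance $s(T)/4\ge1/T$ of $x^*$.

For $0\le t\le t'\le T$ we have $s(t')\le e^{2-\lambda(t'-t)}s(t)$. Together with the explicit form of $p$, this gives
$$\varphi(t)-\varphi(t^*)\le Cs(t)^2\big(1/\lambda+p(t)^2\big)\quad\text{for all }t.$$
In particular, $f_0(0)=0$ and $f_0^*\ge-C/\lambda$.

Outside the terminal region, $s|p|\le C\|\nabla f_0\|$. This follows from (8), from $|D+p|\le C$ for $t<0$, and from $D\ge-p$ for $t>T$. Also $W\le C(1+\|\nabla W\|^2)$, and $1\le s^2/\lambda$ by (3). Combining these estimates with (8) gives
$$f_0-f_0^*\le(C/\lambda)\|\nabla f_0\|^2.$$

In the terminal region, $W=0$, $\varphi-\varphi(t^*)\le Cs^2p^2$, and $|D+p|\le CG$ by (7). Moreover, $G\ge\chi'+A\beta/\bar w$, so $\chi\le16\bar wG^2$. If $\beta>0$, then $G\ge\frac14$, and so $A\beta\le4\bar wG^2$. Hence $f_0-f_0^*\le C\bar w\|\nabla f_0\|^2$, and $\bar w\le1/\lambda$. These estimates also show that $x^*$ is the only critical point.

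**Step 4: the target and the cutoff.** The terminal region lies in $Z$, and $s\ge e^{-\lambda T}$. So (8) gives the gradient bound in (ii). Outside $Z$, either $t<T/2$, in which case $\varphi(t)-\varphi(t^*)\ge\int_{T/2}^Ts^2$, or $U=\sup U(t,\cdot)\ge2T$. Both cases give the gap bound.

Finally, $f=f_0$ on $B(0,T^2)$. The function $f_0-\frac12\|x\|^2$ vanishes at $0$ and has gradient $O(T)$ everywhere, by (6) and the formulas for $p$ and $W$. On $\|x\|\ge T^2$ it follows that
$$\|\nabla^2f\|_{\rm op}\le C,\qquad\|\nabla f\|\ge\tfrac12\|x\|,\qquad\tfrac14\|x\|^2\le f-f_0^*\le\|x\|^2.$$
All the assertions therefore pass from $f_0$ to $f$. ∎

## C Proof of Proposition 5.2

By (4), $f(x)$ is a known number plus a known multiple, between $0$ and $1$, of $U(t,y)$. A query to $f$ can thus be simulated by a query to $U$ at the same noise level. We let the algorithm query $U$.

### C.1 Erasing the valley beyond a lock

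Fix a lock $j$ with secret $\xi_j$. Let $\Xi$ consist of $\xi_j$ and all later secrets. A time $t$ after the lock has *level* $\ell$ if the smallest block containing both $t$ and the lock has level $\ell$. Here blocks occupy half-open intervals, and the top block extends to $+\infty$.

Define $U_j=U$ up to the end of the lock. At a time of level $\ell$, obtain $U_j$ by replacing with $1$ the profile of every well inside that block's room, and by replacing $\chi$ with $\sup\chi$. The remaining rooms were placed before the lock. Hence $U_j$ depends on $\Xi$ only through $\xi_j$, and only during the lock.

Put $m=\max\{25,n/2\}$. At a time of level $\ell$, with $u=w_{\ell-2}$, let
$$\pi_j(t)=u^{-2}\big(20u^{-1/100}\big)^m.$$
At all earlier times let $\pi_j(t)=0$. A block of level $\ell$ has at most $u^2$ locks, so for large $w_*$,
$$\sum_j\pi_j(t)\le\sum_{\ell\ge1}\big(20w_{\ell-2}^{-1/100}\big)^m\le e^{-5n}\quad\text{for every }t.\tag{9}$$

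**Lemma C.1.** *Fix the secrets before lock $j$. Suppose those in $\Xi$ are independent, lie in the unit ball, and each satisfy*
$$\mathbb P(\|\xi-z\|\le\rho)\le(2\rho)^m\quad\text{for all }z\text{ and }\rho>0.\tag{10}$$
*Then at each fixed $(t,y)$, both $\mathbb P(U\ne U_j)$ and $\mathbb E(U-U_j)^2$ are at most $\pi_j(t)$.*

*Proof.* Let $t$ have level $\ell$. Suppose first that its block is performing step 2(b). The difference $U_j-U$ is at most $5u^2$. It is supported in a ball of radius $u$ with center
$$(1-\theta)(q'+w_{\ell-1}\xi'/4)+\theta(q+w_\ell\xi/4).$$
Here $\xi'$ is the last secret of the preceding sub-block, and $q,q'$ were determined before it. Both $\xi$ and $\xi'$ belong to $\Xi$, and one of them has coefficient at least $w_{\ell-1}/8$. Conditioning on all other secrets, the ball contains $y$ with probability at most $(16u^{-1/4})^m$.

At any other time of level $\ell$, the difference is at most $6w_{\ell-1}^2=6u^{5/2}$. It is supported within $2w_{\ell-1}$ of $q+w_\ell\xi/4$, for some $\xi$ in $\Xi$. The probability is now at most $(16u^{-5/16})^m$.

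For $m\ge25$, both $25u^4(16u^{-1/4})^m$ and $36u^5(16u^{-5/16})^m$ are at most $\pi_j(t)$. ∎

The uniform law on the unit ball satisfies (10).

### C.2 A neglected lock

Let $J$ be the set of locks in the first $\lfloor M_K/2\rfloor$ sub-blocks of the top block. Then $|J|\ge cT$. For $j\in J$, every $t\ge T/2$ has level $K$, so $U_j(t,\cdot)=\sup U(t,\cdot)$. Consequently $Z\subset\{U\ne U_j\}$.

Charge a query at clock value $t$ the amount
$$\gamma_j(t)=\mathbf 1\{t\text{ lies in lock }j\}+e^{5n}\pi_j(t).$$
By (9), $\sum_j\gamma_j(t)\le2$. For an algorithm with $Q$ queries, some fixed $j\in J$ therefore has expected total charge at most $2Q/|J|$.

Put $b=40Q/|J|$. Modify the algorithm to abort just before its charge for this $j$ would exceed $b$. This loses at most $1/20$ in success probability. Against any oracle, the modified algorithm makes at most $b$ queries in the lock, and
$$\sum_{\text{queries }i}\pi_j(t_i)\le e^{-5n}b.\tag{11}$$
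From now on, condition on its random seed and on the secrets before the lock.

### C.3 Exact values

For small $c_2$ we have $b\le n/100$. Run the modified algorithm against $U_j$. An answer in the lock depends on $\xi_j$ only through $\|\xi_j\|$ and one linear functional of $\xi_j$.

If $b<1$, the transcript is independent of $\Xi$, so (10) holds conditionally on it. Otherwise $n\ge100$. Reveal $\|\xi_j\|$ and $k=\lfloor b\rfloor$ adaptively chosen orthonormal coordinates whose span contains the queried functionals. By rotational invariance and induction on the queries, $\xi_j$ is conditionally uniform on a sphere in an affine subspace of dimension $n-k$. Its radius $R\le1$ satisfies
$$\mathbb ER^2=\frac{n-k}{n+2}\ge0.97,$$
so $\mathbb P(R<\frac12)\le0.04$. A ball of radius $\rho<R$ captures at most a fraction $(\rho/R)^{n-k-1}$ of this sphere. Thus (10) holds conditionally whenever $R\ge\frac12$.

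On that event, Lemma C.1, (9) and (11) bound the probability that any query or the output has $U\ne U_j$ by $(b+1)e^{-5n}$. Until such a point is reached, the runs against $U$ and $U_j$ coincide. The original algorithm therefore reaches $Z$ with probability at most $0.05+0.04+(b+1)e^{-5n}<1/8$. This proves (i).

### C.4 Noisy values

Let $Y$ be the transcript of the modified algorithm against $U_j$, and let $p_\xi$ be its density when $\xi_j=\xi$. The uniform law on the unit ball of $\mathbb R^n$ is a coordinate projection of the uniform law on $S^{n+1}$. It therefore inherits the log-Sobolev inequality $\operatorname{Ent}(g^2)\le\frac2n\mathbb E\|\nabla g\|^2$ (Bakry et al., 2014). Apply it to $\xi\mapsto\sqrt{p_\xi(Y)}$ and integrate over transcripts:
$$I(\Xi;Y)=I(\xi_j;Y)\le\frac1{2n}\mathbb E\|\nabla_\xi\log p_\xi(Y)\|^2=\frac1{2n\sigma^2}\mathbb E\sum_i\|\nabla_\xi U_j(t_i,y_i)\|^2\le\frac{Cb}{n\sigma^2}.$$
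The second equality holds because the Gaussian scores are martingale differences. The last inequality holds because only queries in the lock contribute, and all heights and radii of the active well there are of constant order. For small $c_2$ we obtain $b\le n^2\sigma^2/100$ and $I(\Xi;Y)\le n/100$.

Let $\mathcal E$ be the event that the output lies in $Z$ or that
$$\sum_i(U-U_j)^2(t_i,y_i)>\sigma^2/100.\tag{12}$$
It is determined by $(\Xi,Y)$. Under the product of their marginal laws, Lemma C.1, (9), (11) and Markov's inequality bound its probability by $(n^2+1)e^{-5n}\le e^{-4n}$. Data processing for relative entropy then gives
$$\mathbb P_{U_j}(\mathcal E)\le\frac{I(\Xi;Y)+\log2}{4n}\le0.01.$$

It remains to compare the two oracles. Fix $\Xi$, and stop each run just before the first query that would make the running sum in (12) exceed $\sigma^2/100$. The stopped transcript determines $\mathcal E$. By the chain rule, the relative entropy between its laws under $U$ and $U_j$ is at most $1/200$. Pinsker's inequality bounds their total variation distance by $0.05$, so $\mathbb P_U(\mathcal E)\le0.06$. Adding the probability of aborting, the original algorithm outputs a point of $Z$ with probability at most $0.11<1/8$. This proves (ii). ∎
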